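# Tight Complexity Analysis of Classical Singular Value Transformation with Sampling and Query Access: The Quantum Speedup Is Quartic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classical cost of applying a bounded polynomial of degree $d$ to a matrix of Frobenius norm $F$, given sampling and query access. This task underlies quantum algorithms for low-rank linear algebra, which solve it to accuracy $\epsilon$ at cost $\tilde{\mathcal O}(dF/\epsilon)$ when the spectral norm is at most $1/2$. We propose the Averaged Stochastic Clenshaw (ASC) algorithm, which takes $\mathcal O(d^4F^4\epsilon^{-2})$ time. The best earlier bound known to us is $\tilde{\mathcal O}(d^{11}F^4\epsilon^{-2})$. We also prove that every adaptive classical algorithm needs $\tilde\Omega(d^4F^4)$ queries at constant accuracy, provided that $d$ is at least polylogarithmic. Earlier lower bounds were quadratic in $F$. The speedup of quantum singular value transformation in this model is therefore quartic, up to logarithmic factors. For linear systems with scaled condition number $\kappa_F$, we obtain $\tilde{\mathcal O}(\kappa_F^4\epsilon^{-2})$ time and show that the exponent $4$ is optimal.

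## 1 Introduction

Quantum singular value transformation (QSVT) is a framework for applying polynomials to matrices (Gilyén et al., 2019). Its applications include linear systems, recommendation systems and Hamiltonian simulation. Suppose that a matrix of Frobenius norm $F$ is stored in a quantum-accessible data structure (Kerenidis and Prakash, 2017). QSVT then applies a polynomial of degree $d$ at cost $\tilde{\mathcal O}(dF)$, which is only polylogarithmic in the dimension.

Tang (2019) and Chia et al. (2020) showed that the same data structure supports dimension-free classical algorithms, so the speedup is polynomial. Its exponent matters in practice. Babbush et al. (2021) estimate that error correction would erase a quadratic speedup on early fault-tolerant hardware, whereas a quartic one could survive.

| Task | Result | Complexity | Spectral norm |
|---|---|---|---|
| Polynomial | Quantum (Gilyén et al., 2019) | $\tilde{\mathcal O}(dF\epsilon^{-1})$ | $\le 1/2$ |
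| | Chia et al. (2020) | $\tilde{\mathcal O}(d^{22}F^6\epsilon^{-6})$ | $\le 1$ |
| | Bakshi and Tang (2024) | $\tilde{\mathcal O}(d^{11}F^4\epsilon^{-2})$ | $\le 1$ |
| | **ASC (this work)** | $\mathcal O(d^8F^4\epsilon^{-2})$ | $\le 1$ |
| | **ASC (this work)** | $\mathcal O(d^4F^4\epsilon^{-2})$ | $\le 1/2$ |
| | **Lower bound (this work)** | $\tilde\Omega(d^4F^4)$ | $\le 1/2$ |
| Linear system | Shao and Montanaro (2022) | $\tilde{\mathcal O}(\kappa_F^4\kappa^2\epsilon^{-2})$ | any |
| | **ASC (this work)** | $\tilde{\mathcal O}(\kappa_F^4\epsilon^{-2})$ | any |
| | Lower bound (Mande and Shao, 2025) | $\tilde\Omega(\kappa_F^2)$ | any |
| | **Lower bound (this work)** | $\tilde\Omega(\kappa_F^4)$ | any |

*Table 1: Dimension-free bounds under sampling and query access. Here $\kappa=\|H\|\|H^+\|$ and $\kappa_F=\|H\|_F\|H^+\|$. The row for Chia et al. uses the form quoted by Bakshi and Tang. The earlier bounds are the best known to us, and the most recent dates from 2025.*

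Table 1 shows how wide the gap has been. The classical upper bound of Bakshi and Tang (2024) is quartic in $F$ but has exponent $11$ in $d$. The lower bounds of Mande and Shao (2025) certify only a quadratic separation. Every exponent between $2$ and $11$ has thus remained possible.

> **What is the exponent of the speedup of QSVT over classical algorithms with sampling and query access?**

### 1.1 Our Contributions and Challenges

We show that the exponent is four.

• We propose ASC, which runs in $\mathcal O(d^4F^4\epsilon^{-2})$ time with no logarithmic factors (Theorem 1).

• We prove an $\tilde\Omega(d^4F^4)$ lower bound against all adaptive randomized algorithms (Theorem 2).

• For linear systems, we remove the factor $\kappa^2$ from the earlier upper bound and prove that the dependence on $\kappa_F$ is optimal (Theorem 3).

Bakshi and Tang evaluate the polynomial by Clenshaw's recurrence, which is a momentum iteration. They reuse row and column sketches across its steps and bound the accumulated error in norm. Each step must then be very accurate, and this produces the large power of $d$.

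We avoid that cost with an idea from Mondal and Aggarwal (2024), who introduced it to analyze natural policy gradients. Their inner solver is a linear accelerated recursion driven by unbiased samples. Its mean therefore follows the *noiseless* accelerated recursion. Their outer loop depends on this mean at first order and on the fluctuations only at second order.

We give Clenshaw's recurrence the same structure by drawing fresh samples at every step. One run is then exactly unbiased, however inaccurate it may be. It only needs bounded variance, for which $\mathcal O(d^2F^2)$ sampled columns suffice. Averaging independent runs supplies the accuracy.

The challenge in the lower bound is adaptivity. We hide a sign at the end of a chain of spiked matrices. The chain is designed so that the posterior is exactly an Ising model after any sequence of queries. We show that its interaction matrix stays small until a $1/\mathrm{polylog}$ fraction of the entries has been read. Until then, correlations decay along the chain and the sign stays hidden.

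### 1.2 Related Works

• **Dequantization:** The closest work is Bakshi and Tang (2024), from which we take the use of Clenshaw's recurrence. Implicit output vectors and rejection sampling from them go back to Tang (2019). Gilyén et al. (2022) and Shao and Montanaro (2022) apply stochastic gradient and Kaczmarz iterations to regression.

• **Unbiased Linear Recursions:** Related uses of linearity appear in stochastic momentum methods (Loizou and Richtárik, 2020), randomized iteration (Lim and Weare, 2017) and randomized Hamiltonian simulation (Campbell, 2019).

• **Lower Bounds:** Mande and Shao (2025) argue through communication complexity. Our layered instance resembles $k$-fold Forrelation (Aaronson and Ambainis, 2015). Simchowitz et al. (2018) use spiked matrices for matrix-vector lower bounds. Our correlation estimate combines the Gaussian decomposition of Bauerschmidt and Bodineau (2019) with the exponential weights of Combes and Thomas (1973). The quartic speedups for planted inference (Hastings, 2020; Schmidhuber et al., 2025) concern different problems and are measured against the best known classical algorithms.

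## 2 Problem Formulation

Let $H\in\mathbb C^{n\times n}$ be a nonzero Hermitian matrix, and let $b,c$ be unit vectors. *Sampling and query (SQ) access* to a vector $y$ provides three operations: reading an entry, reading $\|y\|$, and drawing $j$ with probability $|y(j)|^2/\|y\|^2$. We have SQ access to $b$, to $c$, to each column of $H$, and to the vector of column norms. In particular, we can sample from and evaluate
$$\pi_j\triangleq\|He_j\|^2/\|H\|_F^2 .$$
Each such operation is one query. Queries and arithmetic operations take unit time. We write $F\triangleq\max\{1,\|H\|_F\}$.

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. Given $p=\sum_{k=0}^d a_kT_k$ with $d\ge1$, our goal is to estimate the overlap
$$c^\dagger p(H)b .$$
We also want a *description* of a vector $v\approx p(H)b$. This is a pair $(\alpha,w)$, with $w$ sparse, such that $v=\alpha b+Hw$.

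For a rectangular matrix $A$, take $H=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix}$. SQ access to $A$ and $A^\dagger$ gives SQ access to $H$, and it can be built in time linear in the input size. For even or odd $p$, the singular value transform of $A$ is a block of $p(H)$. A consistent system $Ax=b$ embeds in the same way.

Throughout, $C$ and $c_0$ denote positive universal constants whose values may change.

## 3 Algorithm

Set $\gamma_0=1$ and $\gamma_k=2$ for $k\ge1$. Clenshaw's recurrence (Clenshaw, 1955) is
$$y_{d+1}=0,\qquad y_d=a_db,\qquad y_k=a_kb+\gamma_kHy_{k+1}-y_{k+2}, \tag{1}$$
and it ends with $y_0=p(H)b$. Exact multiplication by $H$ is too expensive, so we first replace the vector by a sparse random one.

**Algorithm 1: Coordinate Sampling**

1. **Input:** a description $(\alpha,w)$ of $y$ and a batch size $s$.
2. Draw $j_1,\dots,j_s$ independently from $\pi$.
3. Compute $y(j_i)=\alpha b(j_i)+\sum_{t\in\operatorname{supp}w}H_{j_it}w(t)$ for each $i$.
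4. **Output:** $Sy\triangleq\frac1s\sum_{i=1}^s\frac{y(j_i)}{\pi_{j_i}}e_{j_i}$.

**Lemma 1.** *For every fixed $y$, we have $\mathbf E[HSy]=Hy$ and $\mathbf E\|HSy-Hy\|^2\le F^2\|y\|^2/s$.*

**Algorithm 2: Averaged Stochastic Clenshaw**

1. **Input:** coefficients $a_0,\dots,a_d$, a batch size $s$ and a number of runs $R$.
2. **For** $i=1,\dots,R$, independently *(outer loop)*:
   - Set $(\alpha_{d+1},w_{d+1})=(0,0)$ and $(\alpha_d,w_d)=(a_d,0)$.
   - **For** $k=d-1,\dots,0$ *(inner loop)*, apply Algorithm 1 with fresh samples to $Y_{k+1}=\alpha_{k+1}b+Hw_{k+1}$. Call the result $S_kY_{k+1}$ and set
   $$\alpha_k=a_k-\alpha_{k+2},\qquad w_k=\gamma_kS_kY_{k+1}-w_{k+2}.$$
   - Set $Y^{(i)}=\alpha_0b+Hw_0$. Draw $j$ with probability $|c(j)|^2$ and set $\tau_i=Y^{(i)}(j)/c(j)$.
3. **Output:** the description of $v=\frac1R\sum_iY^{(i)}$ and the estimate $\hat\tau=\frac1R\sum_i\tau_i$.

The vectors $Y_k$ are stored only through their descriptions. They satisfy
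$$Y_k=a_kb+\gamma_kHS_kY_{k+1}-Y_{k+2}. \tag{2}$$

## 4 Complexity Analysis

We use two normalizations.

**Assumption 1.** *A number $\varrho\le1$ with $\|H\|\le\varrho$ is known.*

**Assumption 2.** *$|p(x)|\le1$ for all $x\in[-1,1]$.*

Define
$$\nu\triangleq\min\{d,(1-\varrho^2)^{-1/2}\},\qquad Q\triangleq\nu dF,\qquad s\triangleq\lceil8d\nu^2F^2\rceil .$$
Then $ds\le9Q^2$. If $\varrho$ is bounded away from $1$, then $Q=\Theta(dF)$. The quantum bound in Table 1 uses such a margin too, because it amplifies an encoding of $H/\|H\|_F$ into an encoding of $H$. For inversion, thresholding and Hamiltonian simulation, halving $H$ creates the margin at a constant-factor cost in degree.

### 4.1 Outer Loop Analysis

Let $Y$ denote the output of one inner loop. The average $v$ is a sum of one multiple of $b$ and at most $Rds$ multiples of sampled columns of $H$. Let $\Lambda$ be the sum of the norms of these terms.

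**Lemma 2.** *For every vector $x$,*
$$\mathbf E\|v-x\|^2=\|\mathbf EY-x\|^2+\frac{\mathbf E\|Y-\mathbf EY\|^2}{R},\qquad \mathbf E|\hat\tau-c^\dagger x|^2\le\|\mathbf EY-x\|^2+\frac{\mathbf E\|Y\|^2}{R}.$$
*Algorithm 2 takes $\mathcal O(RQ^4)$ time. Afterwards, an entry of $v$ costs $\mathcal O(RQ^2)$ time. If $v\neq0$, an exact sample from $|v(j)|^2/\|v\|^2$ costs $\mathcal O(RQ^2\Lambda^2/\|v\|^2)$ expected time.*

Thus only the bias of the inner loop has to be small. Its variance merely has to be bounded.

### 4.2 Inner Loop Analysis

**Lemma 3.** *$\mathbf EY_k=y_k$ for every $k$. In particular, $\mathbf EY=p(H)b$.*

*Proof.* The sampler $S_k$ is independent of $Y_{k+1}$, so Lemma 1 gives $\mathbf E[HS_kY_{k+1}]=H\,\mathbf EY_{k+1}$. Taking expectations in (2) yields (1), with the same initial values. ∎

The variance is also controlled by the noiseless recursion, through its total energy $V_0\triangleq\sum_{k=1}^d\|y_k\|^2$.

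**Lemma 4.** *Under Assumption 1,*
$$\mathbf E\|Y-p(H)b\|^2\le\frac{V_0}{d\nu^2},\qquad \mathbf E\Lambda\le|p(0)|+2F\sqrt{2dV_0}.$$

We bound $V_0$ as a whole by Parseval's identity. Define
$$p[x,z]\triangleq\frac{p(x)-p(z)}{x-z},\qquad I_p(x)\triangleq\frac1\pi\int_0^\pi|p[x,\cos\phi]|^2\,d\phi .$$

**Lemma 5.** *For every polynomial $p$ of degree at most $d$, we have $V_0\le b^\dagger I_p(H)b$. Under Assumption 2, $I_p(x)\le8\pi d\nu^2$ whenever $|x|\le\varrho$.*

Lemmas 3–5 show that one run is unbiased and has variance at most $8\pi$.

### 4.3 Lower Bound Analysis

Let $m$ be a large integer, and set
$$\ell=\log m,\quad L=\lceil2\log_2m\rceil,\quad \mu^2=\frac1{m\ell^3},\quad m'=\lceil m\ell^{32}\rceil,\quad K=\lfloor m^3/m'\rfloor .$$
The rows of the hard instance form layers $\mathcal V_0,\dots,\mathcal V_L$ of size $m$ each, so there are $M=(L+1)m$ rows. The columns form groups $\mathcal C_0,\dots,\mathcal C_{L+1}$ of size $m'$ each. A column in $\mathcal C_i$ is *adjacent* to the rows in $\mathcal V_{i-1}\cup\mathcal V_i$, where $\mathcal V_{-1}=\mathcal V_{L+1}=\emptyset$.

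Draw a uniform sign $\chi$. Give each row $u$ a spin $\sigma_u$. The spins equal $1$ on $\mathcal V_0$, equal $\chi$ on $\mathcal V_L$, and are independent uniform signs elsewhere. Let $g_j$ and $\xi_{uj}$ be independent standard Gaussians. For adjacent pairs, set
$$z_{uj}=\mu\sigma_ug_j+\xi_{uj},\qquad Z_{uj}=\operatorname{sign}(z_{uj}),$$
and set $Z_{uj}=0$ for all other pairs. The instance is
$$H=\frac1{4\sqrt{m'}}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad b=\frac{\mathbf 1_{\mathcal V_0}}{\sqrt m},\qquad c=\frac{\mathbf 1_{\mathcal V_L}}{\sqrt m}. \tag{3}$$
It satisfies $\|H\|_F^2=M/4$. The next lemma shows that low-degree linear algebra reveals $\chi$.

**Lemma 6.** *There are a real polynomial $p$ of degree $\mathcal O(\ell^5)$ satisfying Assumption 2 and a number $\lambda$, both depending only on $m$, such that the following hold with probability $1-o(1)$.*

*(a) $\|H\|\le1/2$ and $\chi\,c^\top p(H)b\ge0.85$.*

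*(b) The matrix $A=\lambda I-H$ has spectrum in $[c_0\ell^{-5},1]$, and $\chi\,c^\top A^{-1}b\ge c_0\ell^{-3/2}\|A^{-1}b\|$.*

The moduli of the entries of $H$ are deterministic. Hence any SQ operation on $A$, or on a fixed multiple of $H$, can be simulated by reading at most one value $z_{uj}$.

Fix a deterministic algorithm that adaptively reads $K$ distinct values $z_{uj}$. Let $k_j$ be the number it reads in column $j$. Let $z_j\in\mathbb R^M$ contain those values, with zeros elsewhere. Write $\operatorname{off}(\cdot)$ for the operation that deletes the diagonal of a matrix.

**Lemma 7.** *The posterior of $\sigma$ is proportional to its prior times $\exp(\sigma^\top W\sigma/2)$, where*
$$W=\operatorname{off}\Big(\sum_j\omega_jz_jz_j^\top\Big),\qquad\omega_j=\frac{\mu^2}{1+\mu^2k_j}.$$
*With probability $1-o(1)$, uniformly over algorithms, $\|W\|\le1/15$.*

The unequal sizes $m$ and $m'$ are essential here. A column is too short to create a strong interaction, even if it is read completely. A row is long, but the large term created by reading it lies on the diagonal. That term has no effect because $\sigma_u^2=1$.

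**Lemma 8.** *If $\|W\|\le1/15$, then the posterior log-odds of $\chi$ have magnitude at most $1/m$.*

**Corollary 1.** *No randomized algorithm that reads at most $K$ values $z_{uj}$ guesses $\chi$ with probability greater than $1/2+o(1)$.*

To obtain the corollary, fix the algorithm's random bits, pad it to $K$ distinct queries, and apply Lemmas 7 and 8.

### 4.4 Final Result

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le1$, and set $R=\lceil27/\epsilon^2\rceil$. Algorithm 2 takes $\mathcal O(Q^4\epsilon^{-2})$ time and satisfies*
$$\mathbf E\|v-p(H)b\|^2\le\epsilon^2,\qquad\mathbf E|\hat\tau-c^\dagger p(H)b|^2\le\epsilon^2 .$$
*The time is $\mathcal O(d^4F^4\epsilon^{-2})$ for $\varrho=1/2$ and $\mathcal O(d^8F^4\epsilon^{-2})$ for $\varrho=1$. With probability at least $0.9$, the output permits sampling from $v$ in expected time $\mathcal O(Q^4\epsilon^{-2}\|v\|^{-2})$.*

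**Theorem 2.** *Let $F\ge1$, let $dF$ be sufficiently large, and suppose that $d\ge\log^6(dF)$. There is a polynomial $p$ of degree at most $d$, satisfying Assumption 2, with the following property. Suppose that a randomized algorithm estimates $c^\dagger p(H)b$ to within $1/2$, with probability at least $2/3$, on all inputs with $\|H\|\le1/2$ and $\|H\|_F\le F$. Then its worst-case number of queries is*
$$\Omega\big(d^4F^4/\log^{56}(dF)\big).$$

**Theorem 3.** *Let $b\in\operatorname{range}(H)$ and $x^*=H^+b$. Let $\kappa_F$ be a known upper bound on $\|H\|_F\|H^+\|$.*

*(a) For $0<\epsilon\le1/2$, Algorithm 2 with a suitable polynomial takes $\mathcal O(\kappa_F^4\epsilon^{-2}\log^4(1/\epsilon))$ time and satisfies*
$$\mathbf E\|v-x^*\|^2\le\epsilon^2\|x^*\|^2,\qquad \mathbf E|\hat\tau-c^\dagger x^*|^2\le\epsilon^2\|x^*\|^2 .$$

*(b) Estimating $c^\dagger x^*$ to within $\|x^*\|/\log^2\kappa_F$, with probability at least $2/3$, requires $\kappa_F^4/\mathrm{polylog}(\kappa_F)$ queries. This holds even for positive definite matrices whose condition number is polylogarithmic in $\kappa_F$.*

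Lemma 3 is what makes the dependence on $\epsilon$ quadratic. Making a single run $\epsilon$-accurate would multiply $s$ by $\epsilon^{-2}$, and hence the time by $\epsilon^{-4}$. Averaging unbiased runs multiplies the time only by $\epsilon^{-2}$.

The upper and lower bounds match in $d$, $F$ and $\kappa_F$ up to logarithms, whose powers we have not optimized. We do not claim that the joint dependence on $\epsilon$ is optimal, or that $d^8$ is optimal when $\varrho=1$. The lower bounds count SQ queries, so they do not cover algorithms that may preprocess $H$ arbitrarily.

## 5 Conclusion

With SQ access and $\|H\|\le 1/2$, applying a bounded polynomial to constant accuracy has classical complexity $\tilde\Theta(d^4F^4)$ once $d$ is at least polylogarithmic. This is the fourth power of the cost of QSVT. The upper bound holds because the mean of a stochastic momentum recursion follows the noiseless recursion. The lower bound holds because adaptive queries leave the posterior of a spiked chain weakly coupled.

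Two questions remain. One is whether overlaps can be estimated in $\tilde{\mathcal O}(Q^4+Q^2\epsilon^{-2})$ time. The other is the optimal power of $d$ when the spectrum reaches $\pm1$.

## References

- S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.
- R. Babbush, J. McClean, M. Newman, C. Gidney, S. Boixo and H. Neven. Focus beyond quadratic speedups for error-corrected quantum advantage. *PRX Quantum*, 2021.
- A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. *SODA*, 2024.
- R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.*, 2019.
- N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. *STOC*, 2020.
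- C. Clenshaw. A note on the summation of Chebyshev series. *Math. Tables Aids Comput.*, 1955.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
- A. Gilyén, Z. Song and E. Tang. An improved quantum-inspired algorithm for linear regression. *Quantum*, 2022.
- A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
- M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.
- I. Kerenidis and A. Prakash. Quantum recommendation systems. *ITCS*, 2017.
- L.-H. Lim and J. Weare. Fast randomized iteration. *SIAM Review*, 2017.
- N. Loizou and P. Richtárik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. *Comput. Optim. Appl.*, 2020.
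- N. Mande and C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. *Quantum*, 2025.
- W. U. Mondal and V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*, 2024.
- A. Schmidhuber, R. O'Donnell, R. Kothari and R. Babbush. Quartic quantum speedups for planted inference. *SODA*, 2025.
- C. Shao and A. Montanaro. Faster quantum-inspired algorithms for solving linear systems. *ACM Trans. Quantum Comput.*, 2022.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- E. Tang. A quantum-inspired classical algorithm for recommendation systems. *STOC*, 2019.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
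- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A: Proofs of Lemmas 1 and 2

For $j\sim\pi$, let $X=y(j)He_j/\pi_j$. Since $\pi_j=0$ only for zero columns, $\mathbf EX=Hy$. Moreover,
$$\mathbf E\|X\|^2=\sum_{j:\pi_j>0}\frac{|y(j)|^2\|He_j\|^2}{\pi_j}\le F^2\|y\|^2. \tag{4}$$
The vector $HSy$ is the average of $s$ independent copies of $X$. This proves Lemma 1.

The first formula of Lemma 2 is the bias-variance decomposition of an average of independent copies. The second follows in the same way from
$$\mathbf E[\tau_i\mid Y^{(i)}]=c^\dagger Y^{(i)},\qquad \mathbf E[|\tau_i|^2\mid Y^{(i)}]\le\|Y^{(i)}\|^2 .$$

Each $w_k$ is a list of at most $ds$ weighted indices. One run evaluates $ds+1$ coordinates and performs $d$ list updates, each at cost $\mathcal O(ds)$. The total time is therefore $\mathcal O(Rd^2s^2)=\mathcal O(RQ^4)$. An entry of $v$ costs $\mathcal O(Rds)$.

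For sampling, write $v=\sum_iu_i$ in terms of the nonzero summands defining $\Lambda$. Choose $i$ with probability $\|u_i\|/\Lambda$, and then draw $j$ from $u_i$. The proposal probability is
$$P(j)=\frac1\Lambda\sum_i\frac{|u_i(j)|^2}{\|u_i\|}.$$
By Cauchy–Schwarz, $|v(j)|^2\le\Lambda^2P(j)$. Accept $j$ with probability $|v(j)|^2/(\Lambda^2P(j))$. Each trial costs $\mathcal O(Rds)$ and succeeds with probability $\|v\|^2/\Lambda^2$. An accepted index has the required law. ∎

## Appendix B: Proof of Lemma 4

Let $N_k=HS_kY_{k+1}-HY_{k+1}$ and $E_k=Y_k-y_k$. Subtracting (1) from (2) gives
$$E_k=\gamma_kHE_{k+1}-E_{k+2}+\gamma_kN_k,\qquad E_d=E_{d+1}=0 .$$
The identities $U_{i+1}=2xU_i-U_{i-1}$ and $T_j=xU_{j-1}-U_{j-2}$, with $U_{-1}=0$, yield
$$E_k=2\sum_{j=k}^{d-1}U_{j-k}(H)N_j\quad(k\ge1),\qquad E_0=\sum_{j=0}^{d-1}\gamma_jT_j(H)N_j. \tag{5}$$
The vectors $N_{d-1},\dots,N_0$ are martingale differences. Hence the summands in each formula of (5) are orthogonal in $L^2$.

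Put $V=\sum_{k=1}^d\mathbf E\|Y_k\|^2$, which is finite. Lemma 1 gives $\sum_j\mathbf E\|N_j\|^2\le F^2V/s$. For $i<d$ and $|x|\le\varrho$,
$$|U_i(x)|\le\min\{i+1,(1-x^2)^{-1/2}\}\le\nu .$$
Using Lemma 3 and the choice of $s$, we get
$$V=V_0+\sum_{k=1}^d\mathbf E\|E_k\|^2\le V_0+4d\nu^2\,\frac{F^2V}{s}\le V_0+\frac V2 .$$
Thus $V\le2V_0$. Since $\|T_j(H)\|\le1$, it follows that
$$\mathbf E\|E_0\|^2\le\frac{4F^2V}s\le\frac{V_0}{d\nu^2}.$$

Finally, $\alpha_0=p(0)$ and $w_0=\sum_{k\text{ even},\,k<d}(-1)^{k/2}\gamma_kS_kY_{k+1}$. By (4) and Cauchy–Schwarz,
$$\mathbf E\Lambda\le|p(0)|+2F\sum_{k=1}^d\mathbf E\|Y_k\|\le|p(0)|+2F\sqrt{2dV_0}.\qquad∎$$

## Appendix C: Proof of Lemma 5

Write $y_k=q_k(H)b$, where the polynomials $q_k$ satisfy the scalar version of (1). The sequence $q_k(x)$ satisfies the same recurrence at any other point $z$, with noise $N_k=(x-z)q_{k+1}(x)$. The second formula in (5) therefore gives the classical identity
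$$p[x,z]=\sum_{k=0}^{d-1}\gamma_kq_{k+1}(x)T_k(z).$$
Set $z=\cos\phi$. Parseval's identity gives
$$I_p(x)=|q_1(x)|^2+2\sum_{k=2}^d|q_k(x)|^2\ge\sum_{k=1}^d|q_k(x)|^2 .$$
The spectral theorem now proves the first claim.

For the second claim, let $x=\cos\theta$ with $\theta\in[0,\pi]$, and let $t=|\theta-\phi|$. Then
$$|\cos\theta-\cos\phi|=2\sin\frac{\theta+\phi}2\,\sin\frac t2 .$$
We have $\sin(t/2)\ge t/\pi$. We also have $\sin\frac{\theta+\phi}2\ge\frac12\sin\theta$ by concavity, and $\sin\frac{\theta+\phi}2\ge\sin\frac t2$. Hence
$$|\cos\theta-\cos\phi|\ge\max\Big\{\frac{t\sin\theta}\pi,\ \frac{2t^2}{\pi^2}\Big\}.$$

Bernstein's inequality (Lemma 9(a)) gives $|p(\cos\theta)-p(\cos\phi)|\le\min\{dt,2\}$. Therefore
$$I_p(x)\le\frac{2\pi}{\sin^2\theta}\int_0^\infty\min\{d^2,4t^{-2}\}\,\mathrm dt=\frac{8\pi d}{1-x^2}.$$
Markov's inequality gives $|p[x,\cos\phi]|\le\min\{d^2,\pi^2t^{-2}\}$. Therefore
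$$I_p(x)\le\frac2\pi\int_0^\infty\min\{d^4,\pi^4t^{-4}\}\,\mathrm dt=\frac{8d^3}3 .$$
For $|x|\le\varrho$, the smaller of these two bounds is at most $8\pi d\nu^2$. ∎

## Appendix D: Proof of Lemma 6

Let $G=ZZ^\top/(16m')$, which is the upper left block of $H^2$. Let $v_i$ be the restriction of $\sigma/\sqrt m$ to $\mathcal V_i$. The vectors $v_0,\dots,v_L$ are orthonormal, with $b=v_0$ and $c=\chi v_L$. Let $\Pi$ be the projection onto their span, and set
$$P=\sum_{i=1}^L(v_iv_{i-1}^\top+v_{i-1}v_i^\top).$$

Given $\sigma$, the columns of $Z$ are independent. For distinct rows $u,u'$ adjacent to $j$, the Gaussian sign formula gives
$$\mathbf E[Z_{uj}Z_{u'j}\mid\sigma]=\rho\,\sigma_u\sigma_{u'},\qquad\rho=\frac2\pi\arcsin\frac{\mu^2}{1+\mu^2}.$$
Each row is adjacent to $2m'$ columns. With $\eta=\rho m/16=\Theta(\ell^{-3})$, it follows that
$$G_0\triangleq\mathbf E[G\mid\sigma]=\frac{1-\rho}8I+\eta(2\Pi+P).$$
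Each column contributes to $G$ a positive semidefinite matrix of norm at most $m/(8m')$. By Lemma 10(a), with probability $1-o(1)$,
$$\|G-G_0\|\le C\ell^{-31/2}. \tag{6}$$
We work on this event. In particular, $\|H\|^2=\|G\|=1/8+o(1)\le1/4$.

**Part (a).** On the span of the $v_i$, the matrix $P$ is the adjacency matrix of a path. For $a=1,\dots,L+1$, it has eigenvalue $2\cos\frac{\pi a}{L+2}$ with eigenvector $\big(\sin\frac{\pi a(i+1)}{L+2}\big)_{i=0}^L$. Reversing the path multiplies this eigenvector by $(-1)^{a+1}$.

The corresponding eigenvalues of $G_0$ depend only on $m$. They are separated by at least $c_0\eta/L^2\ge c_0\ell^{-5}$. Hence there is an $\mathcal O(\ell^5)$-Lipschitz function $f:[-1,1]\to[-1,1]$ that takes the value $(-1)^{a+1}$ at the $a$th one. The matrix $f(G_0)$ reverses the path, so $f(G_0)v_0=v_L$.

Lemma 9(b) gives a polynomial $q$ of degree $D=\mathcal O(\ell^5)$, bounded by $1$ on $[-1,1]$, with $v_L^\top q(G_0)v_0\ge0.9$. Induction on $j$ shows that
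$$T_j(G)-T_j(G_0)=\sum_{i=0}^{j-1}\gamma_iU_{j-1-i}(G)(G-G_0)T_i(G_0).$$
The norm of this difference is at most $j^2\|G-G_0\|$. The Chebyshev coefficients of $q$ have magnitude at most $2$. By (6),
$$\|q(G)-q(G_0)\|\le2D^3\|G-G_0\|=o(1).$$
The polynomial $p(x)=q(x^2)$ proves (a).

**Part (b).** Choose $\lambda>0$ with $\lambda^2=(1-\rho)/8+4\eta$. The matrix $\lambda^2I-G_0$ equals $\eta(2I-P)$ on the span of the $v_i$, and $4\eta I$ on its orthogonal complement. Together with (6), this gives $\lambda^2I-G\succeq c_0\ell^{-5}I$. Thus $\lambda-\|H\|\ge c_0\ell^{-5}$ and $\lambda+\|H\|\le2\lambda\le1$, which proves the claim about the spectrum.

Let $y=(\lambda^2I-G)^{-1}v_0$ and $\bar y=(\lambda^2I-G_0)^{-1}v_0$. Direct substitution shows that
$$\bar y=\frac1\eta\sum_{i=0}^L\frac{L+1-i}{L+2}\,v_i,\qquad\text{so}\qquad v_L^\top\bar y\ge(L+2)^{-3/2}\|\bar y\| .$$
The resolvent identity and (6) give $\|y-\bar y\|\le C\ell^{-10}\|\bar y\|$.

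Finally, $A^{-1}b=(\lambda I+H)(y,0)$. This vector has norm at most $2\lambda\|y\|$, and $\chi\,c^\top A^{-1}b=\lambda v_L^\top y$. Part (b) follows. ∎

## Appendix E: Proof of Lemma 7

**The posterior.** Query locations are functions of earlier answers. Given $(\sigma,g)$, the likelihood of a transcript is therefore the product of the densities of the revealed entries.

Integrate out each $g_j$. Column $j$ then contributes a centered Gaussian density with covariance $I+\mu^2\sigma^{(j)}\sigma^{(j)\top}$, where $\sigma^{(j)}$ is the restriction of $\sigma$ to the rows read in that column. The determinant is $1+\mu^2k_j$, which does not depend on $\sigma$. The inverse is $I-\omega_j\sigma^{(j)}\sigma^{(j)\top}$. So the likelihood is proportional to
$$\exp\Big(\frac12\sum_j\omega_j\langle z_j,\sigma\rangle^2\Big).$$
The diagonal terms in the exponent are constant because $\sigma_u^2=1$. This proves the first claim.

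**Submatrices of the revealed noise.** Condition on $(\sigma,g)$. Let $(u_t,j_t)$ be the $t$th query, and let $\zeta_t=\xi_{u_tj_t}$. Given the past, $\zeta_t$ is standard Gaussian. Let $\Xi$ be the matrix of revealed noise values, with zeros elsewhere, and let $\xi_j$ be its $j$th column. For $1\le a\le2m$, let $\Xi^{(a)}$ keep only the first $a$ values revealed in each column. Thus $\Xi^{(2m)}=\Xi$.

Fix unit vectors $y,y'$. Then $y^\top\Xi^{(a)}y'=\sum_t\beta_t\zeta_t$, where the coefficients $\beta_t$ are predictable. No entry is read twice, so $\sum_t\beta_t^2\le1$. The exponential martingale gives
$$\Pr(y^\top\Xi^{(a)}y'>\tau)\le e^{-\tau^2/2}.$$

For a column set $\mathcal S$, use $1/4$-nets of the two unit spheres. They contain at most $9^{M+|\mathcal S|}$ pairs, and the operator norm is at most twice the maximum over these pairs. There are $e^{\mathcal O(r\ell)}$ column sets of size $r$, and $M=\mathcal O(m\ell)$. A union bound shows that, with probability $1-o(1)$,
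$$\|\Xi^{(a)}_{\mathcal S}\|^2\le C\ell(m+|\mathcal S|)\qquad\text{for all }a\text{ and }\mathcal S. \tag{7}$$
With probability $1-o(1)$, all $|g_j|$ and $|\xi_{uj}|$ are also at most $C\sqrt\ell$. We work on these events.

Let $\mathcal S_a=\{j:k_j\ge a\}$, so that $|\mathcal S_a|\le K/a\le m^2/a$. Let $r_t\in\mathbb R^M$ contain the noise revealed in column $j_t$ before time $t$. Then
$$\sum_jk_j\xi_j\xi_j^\top=\sum_{a=1}^{2m}\Xi_{\mathcal S_a}\Xi_{\mathcal S_a}^\top,\qquad\sum_tr_tr_t^\top=\sum_{a=1}^{2m-1}\Xi^{(a)}_{\mathcal S_{a+1}}\Xi^{(a)\top}_{\mathcal S_{a+1}} .$$
Summing (7) over $a$ yields
$$\Big\|\sum_jk_j\xi_j\xi_j^\top\Big\|\le Cm^2\ell^2,\qquad\Big\|\sum_tr_tr_t^\top\Big\|\le Cm^2\ell^2. \tag{8}$$

**The noise part of $W$.** We have
$$\operatorname{off}(\Xi\Xi^\top)=\sum_t\zeta_tB_t,\qquad B_t=e_{u_t}r_t^\top+r_te_{u_t}^\top,$$
and the matrices $B_t$ are predictable. Since $r_t\perp e_{u_t}$,
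$$B_t^2=\|r_t\|^2e_{u_t}e_{u_t}^\top+r_tr_t^\top .$$
Queries in one row lie in distinct columns. The first terms therefore sum to a diagonal matrix whose entries are at most $\|\Xi\|_F^2\le CK\ell$. By (8), $\|\sum_tB_t^2\|\le Cm^2\ell^2$.

Lemma 10(b) now gives $\|\operatorname{off}(\Xi\Xi^\top)\|\le Cm\ell^{3/2}$, outside a further event of probability $o(1)$. Note that $0\le\mu^2-\omega_j\le\mu^4k_j$, and that $\|\operatorname{off}(B)\|\le2\|B\|$ for every $B$. Using (8) again,
$$\Big\|\operatorname{off}\Big(\sum_j\omega_j\xi_j\xi_j^\top\Big)\Big\|\le C\mu^2m\ell^{3/2}+C\mu^4m^2\ell^2=\mathcal O(\ell^{-3/2}).$$

**The remaining part of $W$.** The matrix with columns $z_j$ is $\Xi+\Theta$, where $\|\Theta\|_F^2\le C\mu^2K\ell$. By (7), $\|\Xi\|^2\le Cm'\ell^2$. Since $K\le m^2$ and $Km'\le m^3$, the terms involving $\Theta$ contribute at most
$$2\mu^2\big(\|\Theta\|^2+2\|\Theta\|\|\Xi\|\big)\le C(\mu^2m)^2\ell+C(\mu^2m)^{3/2}\ell^{3/2}=\mathcal O(\ell^{-3}).$$
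Hence $\|W\|=\mathcal O(\ell^{-3/2})$, which is at most $1/15$ for large $m$. ∎

## Appendix F: Proof of Lemma 8

The matrix $W$ couples only equal or neighboring layers. Let $W'$ be its principal submatrix on the free layers $\mathcal V_1,\dots,\mathcal V_{L-1}$. Let $h$ and $h'$ be the restrictions of $W\mathbf 1_{\mathcal V_0}$ and $W\mathbf 1_{\mathcal V_L}$ to these layers. They are supported on $\mathcal V_1$ and $\mathcal V_{L-1}$ respectively, and each has norm at most $\sqrt m/15$.

Set $B=W'+I/14$, so that $0\prec B\preceq I/7$. For $\alpha\in[0,1]$, define
$$\mathcal Z_\pm(\alpha)=\sum_{\sigma}\exp\Big(\frac12\sigma^\top B\sigma+f_\pm^\top\sigma\Big),\qquad f_\pm=\alpha h\pm h',$$
where the sum runs over the free spins. Adding $I/14$ changes the exponent by a constant. The interactions inside $\mathcal V_0$ and inside $\mathcal V_L$ do not depend on $\chi$. The posterior odds of $\chi$ are therefore $\mathcal Z_+(1)/\mathcal Z_-(1)$.

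Flipping all free spins shows that $\mathcal Z_+(0)=\mathcal Z_-(0)$. Let $\bar\sigma_\pm(\alpha)$ be the mean spin vector under the Gibbs law defining $\mathcal Z_\pm(\alpha)$. Then
$$\log\frac{\mathcal Z_+(1)}{\mathcal Z_-(1)}=\int_0^1h^\top\big(\bar\sigma_+(\alpha)-\bar\sigma_-(\alpha)\big)\,\mathrm d\alpha. \tag{9}$$

Fix $\alpha$. The identity $e^{\sigma^\top B\sigma/2}=\mathbf E_{\psi\sim\mathcal N(0,B)}e^{\psi^\top\sigma}$ shows that $\bar\sigma_\pm=\mathbf E\tanh(\psi^\pm+f_\pm)$. Here $\tanh$ acts coordinatewise, and $\psi^\pm$ has density proportional to
$$\exp\Big(-\frac12\psi^\top B^{-1}\psi+\sum_u\log\cosh\big(\psi(u)+f_\pm(u)\big)\Big).$$
This density is invariant for the preconditioned Langevin diffusion
$$\mathrm d\psi^\pm_t=\big(-\psi_t^\pm+B\tanh(\psi_t^\pm+f_\pm)\big)\mathrm dt+\sqrt{2B}\,\mathrm d\mathcal B_t .$$

Start both diffusions in their invariant laws, and drive them by the same Brownian motion $\mathcal B_t$. The difference $\delta_t=(\psi_t^++f_+)-(\psi_t^-+f_-)$ satisfies
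$$\dot\delta_t=-\delta_t+BD_t\delta_t+2h',$$
where $D_t$ is diagonal with entries in $[0,1]$.

Let $E$ be the diagonal matrix equal to $2^{L-1-i}$ on $\mathcal V_i$. It commutes with $D_t$, and $Eh'=h'$. Conjugation by $E$ multiplies the three block diagonals of $B$ by $1/2$, $1$ and $2$. Each block diagonal has norm at most $\|B\|$, so
$$\|EBE^{-1}\|\le\tfrac72\|B\|\le\tfrac12 .$$
Grönwall's inequality gives
$$\|E\delta_t\|\le e^{-t/2}\|E\delta_0\|+4\|h'\| .$$

On $\mathcal V_1$, the matrix $E$ equals $2^{L-2}$. Take expectations, let $t\to\infty$, and use that $\tanh$ is $1$-Lipschitz. The restriction of $\bar\sigma_+-\bar\sigma_-$ to $\mathcal V_1$ then has norm at most $2^{4-L}\|h'\|$. By (9), the magnitude of the log-odds is at most
$$2^{4-L}\|h\|\|h'\|\le m2^{-L}\le1/m .\qquad∎$$

## Appendix G: Proofs of Theorems 1–3

**Theorem 1.** Lemmas 3–5 give $\mathbf EY=p(H)b$ and $\mathbf E\|Y-\mathbf EY\|^2\le8\pi$. Hence $\mathbf E\|Y\|^2\le1+8\pi<27$. They also give $\mathbf E\Lambda=\mathcal O(Q)$, so $\Lambda=\mathcal O(Q)$ with probability at least $0.9$. All claims now follow from Lemma 2. ∎

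**Theorem 2.** Take $m=\lfloor(dF)^2/\log^{12}(dF)\rfloor$. Then $\ell=\Theta(\log(dF))$, and the matrix in (3) has $\|H\|_F=\mathcal O(dF\ell^{-11/2})$. Let $t=\min\{1,F/\|H\|_F\}$, so that $\|tH\|_F\le F$.

Let $p_0$ be the polynomial from Lemma 6, and let $\operatorname{clip}$ denote projection onto $[-1/2,1/2]$. By Bernstein's inequality, $x\mapsto p_0(\operatorname{clip}(x/t))$ is $\mathcal O(\ell^5/t)$-Lipschitz. Lemma 9(b) approximates it to within $0.1$ by a polynomial $p$ satisfying Assumption 2. The degree of $p$ is
$$\mathcal O(\ell^5/t)=\mathcal O\big(\max\{\ell^5,d\ell^{-1/2}\}\big),$$
which is at most $d$ when $dF$ is large.

With probability $1-o(1)$, the input $tH$ is admissible and $\chi\,c^\top p(tH)b\ge0.75$. An estimate with error at most $1/2$ then reveals $\chi$. A correct algorithm using at most $K$ queries would guess $\chi$ with probability at least $2/3-o(1)$, contrary to Corollary 1. Finally,
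$$K=\Theta(m^2\ell^{-32})=\Theta\big(d^4F^4/\log^{56}(dF)\big).\qquad∎$$

**Theorem 3(a).** Rescale so that $\|H\|_F=1/2$. Then $F=1$, we may take $\varrho=1/2$, and every nonzero eigenvalue has magnitude at least $a=1/(2\kappa_F)$. Let $t=\lceil\kappa_F\log(4/\epsilon)\rceil$ and $d=2t$. Define
$$r(x)=\frac{T_t\big((1+a^2-2x^2)/(1-a^2)\big)}{T_t\big((1+a^2)/(1-a^2)\big)},\qquad p(x)=\frac{1-r(x)}x .$$
We have $r(0)=1$ and $|r|\le1$ on $[-1,1]$. The denominator of $r$ is at least $\frac12\big(\frac{1+a}{1-a}\big)^t\ge\frac12e^{2at}$. Thus $|r(x)|\le\epsilon/2$ for $a\le|x|\le1$, and
$$\|p(H)b-x^*\|=\|r(H)x^*\|\le\tfrac\epsilon2\|x^*\| .$$

Taking divided differences in $xp(x)=1-r(x)$ gives
$$x\,p[x,z]=r[0,z]-r[x,z].$$
Apply the second claim of Lemma 5 to $r$. It yields $I_p(x)\le32\pi d\nu^2/x^2$ for $0<|x|\le1/2$. Since $b\in\operatorname{range}(H)$, the first claim gives $V_0\le32\pi d\nu^2\|x^*\|^2$.

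Lemmas 3 and 4 do not use Assumption 2. They show that one run has mean $p(H)b$ and variance at most $32\pi\|x^*\|^2$. Lemma 2, with $R=\lceil C\epsilon^{-2}\rceil$ and $Q=\mathcal O(\kappa_F\log(1/\epsilon))$, completes the proof.

**Theorem 3(b).** Take $m=\lfloor\kappa_F^2/\log^{44}\kappa_F\rfloor$, and use the matrix $A$ from Lemma 6(b). Its dimension is $\mathcal O(m\ell^{33})$. With probability $1-o(1)$, it is positive definite with condition number $\mathcal O(\ell^5)$, and
$$\|A\|_F\|A^{-1}\|=\mathcal O(\sqrt m\,\ell^{43/2})\le\kappa_F$$
for large $\kappa_F$. Since $\log^{-2}\kappa_F=o(\ell^{-3/2})$, an estimate of the stated accuracy reveals $\chi$. By Corollary 1, this requires more than $K=\kappa_F^4/\mathrm{polylog}(\kappa_F)$ queries. ∎

## Appendix H: Auxiliary Lemmas

**Lemma 9** (see DeVore and Lorentz, 1993).

*(a) (Bernstein and Markov.) If $\deg p\le d$ and $|p|\le1$ on $[-1,1]$, then $|\frac{\mathrm d}{\mathrm d\theta}p(\cos\theta)|\le d$, and $|p'|\le d^2$ on $[-1,1]$.*

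*(b) (Jackson.) Let $f:[-1,1]\to[-1,1]$ be $\beta$-Lipschitz with $\beta\ge1$. There is a real polynomial $q$ of degree $\mathcal O(\beta)$ such that $|q|\le1$ and $|q-f|\le0.1$ on $[-1,1]$.*

For the bound $|q|\le1$ in (b), apply Jackson's theorem with error $0.05$ and divide by $1.05$.

**Lemma 10.** *All matrices below are real, symmetric and of size $M\times M$.*

*(a) (Matrix Bernstein; Tropp, 2012.) Let $X_j$ be independent, with $0\preceq X_j\preceq\beta I$ and $\|\sum_j\mathbf EX_j\|\le1$. For $0<\tau\le1$,*
$$\Pr\Big(\Big\|\sum_j(X_j-\mathbf EX_j)\Big\|\ge\tau\Big)\le2Me^{-\tau^2/(3\beta)} .$$

*(b) (Tropp, 2011.) Let $B_t$ be predictable, and let $\zeta_t$ be standard Gaussian given the past. For $\tau,w>0$,*
$$\Pr\Big(\Big\|\sum_t\zeta_tB_t\Big\|\ge\tau\ \text{ and }\ \Big\|\sum_tB_t^2\Big\|\le w\Big)\le2Me^{-\tau^2/(2w)} .$$

Part (b) is Tropp's master tail bound for adapted sequences, applied with $\mathbf Ee^{\theta\zeta B}=e^{\theta^2B^2/2}$.
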